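# Lifelong Online Learning of Related Tasks with Per-Task Errors Linear in the Inverse Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong online learner records its completed tasks in a knowledge base. We ask whether this base ever becomes useful when the data are adversarial. We study linear classification in the unit ball of $\mathbb R^d$ with margin $1/R$, where learning from scratch can cost $\Theta(R^2)$ errors per task. If each entry of the base has bounded length and is computed from its own task alone, this cost can persist on long tasks, even when all tasks share one classifier. Feeding the base back into training makes the amortized cost of related tasks linear in $R$.

For $T$ tasks in an unknown $k$-dimensional subspace, a polynomial-time learner that knows $T$ makes at most $6T\sqrt kR+4kR^2$ errors with high probability. This follows from a bound that is linear in the trace norm of the task matrix. For tasks that are convex mixtures of $k$ unknown prototypes of norm at most $R$, a learner that knows $k$ and $R$ makes $O(T\sqrt p\,k^{1/(2p)}R+k^2R^{4p})$ errors in time polynomial in $d^p$, for any integer $p\ge1$. When $k\ge R$, this second class forces $\Omega(R)$ errors per task even if the prototypes are known.

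## 1 Introduction

An agent that meets many related problems should solve the later ones more easily. Shui, Hedhli and Gagné (2018) studied this goal under the name *lifelong online learning*: tasks arrive in sequence, so do the instances within each task, and nothing is assumed to be random. Their algorithm, AKLO, trains a linear classifier from scratch on each task and stores it in a *knowledge base*. It predicts by blending the current classifier with a vote of the stored ones.

Their error bound depends on the loss of the best stored classifier, which the algorithm itself produced. It leaves open whether related tasks ever lead to a useful base. A single task may reveal only a small part of its classifier, and the agent is not told which tasks belong together. We therefore ask: *can a base with one classifier per task provably accumulate knowledge, and how many errors can it save?*

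Our contributions are the following.

- We show that entries trained in isolation can fail to save more than a constant factor. This holds on long tasks, for any bounded-length entries and any way of combining them.
- We train each entry with the earlier entries as a prior. For tasks in a $k$-dimensional subspace, the amortized cost falls from $R^2$ to $O(\sqrt kR)$ in polynomial time.
- For mixtures of $k$ prototypes, we replace $\sqrt k$ by any fixed positive power of $k$, with a larger polynomial running time and start-up cost.
- We prove lower bounds that are linear in $R$ or in the trace norm. For constant $k$, we relate further improvement to learning halfspaces with adversarial noise.

Sections 2 and 3 give the background and the setting. Section 4 describes the algorithm and Section 5 states the results. All proofs are in the supplementary material.

## 2 Related works

**Batch lifelong learning.** Balcan, Blum and Vempala (2015) learn halfspaces in a shared subspace efficiently under log-concave distributions. Learning a shared covariance is an established idea (Yu, Tresp and Schwaighofer 2005), as is its link with the trace norm (Argyriou, Evgeniou and Pontil 2008). The trace-norm bounds of Maurer and Pontil (2013) improve on independent learning when the data covariance has small operator norm. We make no such assumption. Our mixture class is the dictionary model of Maurer, Pontil and Romera-Paredes (2013).

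**Online multi-task and lifelong learning.** Multi-task Perceptrons have bounds that are quadratic in a norm of the task matrix (Cavallanti, Cesa-Bianchi and Gentile 2010). Denevi et al. (2019) learn a shared regularizer online for a first-order method. Alquier, Mai and Pontil (2017) aggregate over all representations, without a polynomial running time.

Two works are closest to ours.

- Hazan, Kale and Shalev-Shwartz (2012) obtain a complexity term that is linear in the trace norm for matrix prediction. In our terms, their instances are coordinate vectors and their weights lie in $[-1,1]$.
- Herbster, Pasteris and Tse (2020) efficiently track $k$ recurring predictors, provided these take exactly the values $\pm1$ on all instances. For general margins, their aggregation over task assignments gives $O(T\log k+kR^2)$ errors, but takes exponential time.

Both allow interleaved tasks, which we do not. We know of no published polynomial-time guarantee of $o(R^2)$ errors per task for arbitrary margin-separated tasks in an unknown subspace of constant dimension.

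**Tools.** Our within-task predictor is Bayesian logistic regression, analyzed as in Kakade and Ng (2004) and implemented by sampling as in Foster et al. (2018). Our rank-one calculations resemble those for the second-order Perceptron (Cesa-Bianchi, Conconi and Gentile 2005), applied to classifiers in place of instances. Our second prior is the Gaussian universal code studied by Mourtada (2023). The trade between $k^{1/(2p)}$ and $d^{O(p)}$ is inspired by moment methods for clustering (Hopkins and Li 2018; Kothari, Steinhardt and Steurer 2018).

## 3 Problem setup

Tasks $j=1,\dots,T$ arrive consecutively. Each is an arbitrary finite sequence of examples $(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. The agent sees $x$, predicts, and then sees $y$. Task lengths are not known in advance. Let $E$ be the total number of errors.

A comparator is a matrix $W=[w_1,\dots,w_T]$. Its loss $H(W)$ is the sum of the hinge losses $\max\{0,1-y\langle w_j,x\rangle\}$ over the rounds on which the agent errs. This is at most the total hinge loss. We say that $W$ *separates* the sequence if its total hinge loss is zero. For $R\ge1$ we consider two classes.

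- **Subspace class $\mathcal S(k,R)$:** $W$ has rank at most $k$ and columns of norm at most $R$.
- **Mixture class $\mathcal M(k,R)$:** the columns lie in the convex hull of $\pm c_1,\dots,\pm c_k$, for some prototypes with $\|c_i\|\le R$. This includes $k$ recurring classifiers.

We write $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $U$ whose largest column norm is $\rho$, set
$$\Lambda(U)=\min\{\rho\|U\|_*,\ \rho^2\operatorname{rank}U\}.$$
Finally, $\ell(a)=\ln(1+e^{-a})$, and $G$ is a standard Gaussian vector in $\mathbb R^d$.

## 4 Proposed algorithm

Before task $j$, the knowledge base supplies a prior density $\pi_j$ over classifiers.

**Algorithm 1: Prediction in task $j$.** Start with the function $L\equiv0$. For each instance $x$:

1. Estimate, to within $10^{-3}$,
$$P(x)=\frac{\int e^{-\ell(\langle w,x\rangle)}e^{-L(w)}\pi_j(w)\,dw}{\int e^{-L(w)}\pi_j(w)\,dw}.$$
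2. Predict $+1$ if the estimate is at least $1/2$, and $-1$ otherwise.
3. After an error, add the function $w\mapsto\ell(y\langle w,x\rangle)$ to $L$.

Let $L_j$ denote $L$ at the end of the task.

**Algorithm 2: Updating the knowledge base.** There are two options.

*Covariance.* The base holds one classifier $h_i$ per completed task. Set
$$B_j=I+\frac1{2T}\sum_{i<j}h_ih_i^\top,\qquad \pi_j=\mathcal N(0,B_j).$$
After task $j$, store
$$h_j=\arg\min_w\ \Big\{L_j(w)+\tfrac12w^\top B_j^{-1}w\Big\}.$$
This option needs neither $k$ nor $R$.

*Moments.* Fix an integer $p\ge1$ and let $\omega=\sqrt p\,k^{1/(2p)}R$. Let $\mathcal F$ be the closed convex set of symmetric tensors $F$ of order $2p$ such that
$$\langle F,A\otimes A\rangle\ge0\ \text{ for all }A\in(\mathbb R^d)^{\otimes p},\qquad \mathbb E\langle F,G^{\otimes2p}\rangle\le\omega^{2p}.$$
The base is a tensor $F_j\in\mathcal F$, with $F_1=0$. Set
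$$N_j(v)=\langle F_j,v^{\otimes2p}\rangle^{1/(2p)},\qquad K_j=\{w:\langle w,v\rangle\le N_j(v)\text{ for all }v\},$$
and take $\pi_j(w)\propto\exp(-\frac12\operatorname{dist}(w,K_j)^2)$.

After task $j$, let $h_j$ minimize $L_j(w)+\frac12\operatorname{dist}(w,K_j)^2$. With $\Pi$ denoting Euclidean projection, put $v_j=h_j-\Pi_{K_j}h_j$ and
$$\psi_j(F)=\big(\langle F,v_j^{\otimes2p}\rangle+\|v_j\|^{2p}\big)^{1/(2p)},\qquad F_{j+1}=\Pi_{\mathcal F}\big(F_j+2p^2\nabla\psi_j(F_j)\big).$$

**Computational complexity.** Every posterior is log-concave, so Step 1 can be done by sampling (Lovász and Vempala 2006). All estimates meet the stated accuracy with probability $1-\delta$, at a cost polynomial in $\log(1/\delta)$. Our upper bounds hold on this event.

The other steps are convex programs, whose solutions we treat as exact. In particular, $\Pi_{\mathcal F}$ is a semidefinite program of size $d^{O(p)}$, and
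$$\tfrac12\operatorname{dist}(w,K_j)^2=\max_v\{\langle v,w\rangle-N_j(v)-\tfrac12\|v\|^2\}.$$
Covariance runs in time polynomial in $d$, $T$ and the number of rounds. Moments runs in time polynomial in these quantities, $d^p$, $p$ and $\log(kR)$.

## 5 Theoretical analysis

### 5.1 Known horizon

Here the agent knows $T$ and is told when a task ends.

**Theorem 1.** *With the Covariance option, for every sequence and every decomposition $W=U+V$,*
$$E\le4H(W)+6\sqrt T\,\|U\|_*+4\big(\sqrt{\Lambda(U)}+\|V\|_F\big)^2.$$

The bound contains no dimension, task length or logarithm. Taking $U=0$ gives $4H(W)+4\sum_j\|w_j\|^2$, which is the guarantee of independent Perceptrons up to a constant. Transfer therefore costs at most a constant factor relative to that guarantee. Taking $V=0$ and using $\|W\|_*\le\sqrt{kT}R$ on $\mathcal S(k,R)$ gives the following.

**Corollary 1.** *For every $W\in\mathcal S(k,R)$,*
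$$E\le4H(W)+6T\sqrt k\,R+4kR^2.$$
*If $T\ge R^2$, then $E\le4H(W)+10\sqrt T\|W\|_*$ for every $W$ with columns of norm at most $R$.*

The per-task term is the geometric mean of $k$ and $R^2$, up to a constant. The saving disappears when $k$ reaches $R^2$. The second option goes past that point.

**Theorem 2.** *With the Moments option, for every sequence and every $W\in\mathcal M(k,R)$,*
$$E\le4H(W)+4T\big(\sqrt p\,k^{1/(2p)}R+1\big)+k^2R^{4p}.$$

If $k\le R^a$ for a constant $a$, a constant $p$ gives $O(R^{1+\varepsilon})$ errors per task for any fixed $\varepsilon>0$. The running time and start-up cost are then polynomial. For $k\ge2$, taking $p=\lceil\ln k\rceil$ gives $O(R\sqrt{\log k})$ errors per task, and both costs become quasi-polynomial.

### 5.2 Unknown horizon

The Moments option never uses $T$. The next result removes $T$ from the Covariance option, and removes the task boundaries from both.

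**Corollary 2.**

(a) *Without knowing $T$, the agent can guarantee, for all $W=U+V$,*
$$E\le4H(W)+21\sqrt T\|U\|_*+8\Lambda(U)\log_2(2T)+8\|V\|_F^2.$$

(b) *Suppose the agent knows $k$ and $R$, but is told neither $T$ nor when tasks change. It can guarantee*
$$E=O\big(H(W)+T\sqrt kR+kR^2\big)\quad\text{for all }W\in\mathcal S(k,R).$$
*Alternatively, it can guarantee*
$$E=O\big(H(W)+T\sqrt p\,k^{1/(2p)}R+k^2R^{4p}\big)\quad\text{for all }W\in\mathcal M(k,R).$$

### 5.3 Lower bounds

Call a learner *$s$-isolated* if its entry for task $j$ is a string of $s$ bits that depends only on that task's examples, on $j$, and on a random seed. Its predictions may depend arbitrarily on the earlier entries, the seed and the current task so far. AKLO is isolated when its classifiers are stored with finite precision.

**Theorem 3.** *Let $R^2\ge360$ and $T,s\ge1$. There is a dimension $d=O(R^4\log(RTs))$ in which every $s$-isolated learner makes at least $\frac T4\lfloor R^2/360\rfloor$ expected errors on some sequence of $T$ tasks. Each task has $O(R^2Ts)$ examples, and one classifier of norm at most $R$ separates them all.*

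Since $d$ is only logarithmic in $s$, the entries may be far longer than a classifier. The obstacle is that an isolated task cannot tell which of its examples the base needs.

The next bounds hold for all learners. They use random sign matrices, as is standard for trace-norm classes (see Hazan, Kale and Shalev-Shwartz 2012).

**Theorem 4.** *Let $d\ge R^2$. In each case below, every learner makes at least the stated expected number of errors on some sequence separated by a member of the class.*

(a) *$\sqrt T\tau/4$, for matrices with trace norm at most $\tau$ and columns of norm at most $R$, provided $1\le\tau/\sqrt T\le R^2$.*

(b) *$TR\sqrt b/4$, for $\mathcal M(k,R)$, provided $b$ is an integer with $1\le b\le R^2$ and $k\ge2^{b-1}R$. This holds even if the prototypes are known.*

(c) *$TR\sqrt k/4$, for the convex hull of $\mathcal S(k,R)$, provided $k\le R^2$.*

By (a) and Corollary 1, the minimax number of errors in that range is $\Theta(\sqrt T\tau)$ when $T\ge R^2$.

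By (b), the per-task term of Theorem 2 is optimal up to $O(\sqrt p\,k^{1/(2p)})$ when $k\ge R$. If $2\le R^2\le k\le2^{R^2}$, then $b=\lceil\frac12\log_2k\rceil$ shows that the optimal amortized cost is $\Theta(R\sqrt{\log k})$.

For a constant number of recurring classifiers, exponential-time learners need only $O(1)$ amortized errors per task. By (c), no guarantee that extends to the convex hull of $\mathcal S(k,R)$ can improve on Corollary 1's per-task term by more than a constant. A polynomial improvement by any other efficient method would have the following consequence.

**Theorem 5.** *Let $0\le\theta<\theta'<1$ and $a,c\ge1$ be constants. Suppose that for every fixed $k$, a polynomial-time learner makes $O_k(TR^\theta+(dR)^c)$ expected errors on all sequences separated by $k$ recurring classifiers of norm at most $R$.*

*Then, for large $R$ and $d\le R^a$, a $\operatorname{poly}(R)$-time algorithm has the following property. Given samples from any distribution for which some $w$ with $\|w\|\le R$ satisfies $\Pr[y\langle w,x\rangle<1]\le R^{-\theta'}$, it predicts a fresh label with probability $\frac12+\Omega(1)$.*

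To our knowledge, polynomial-time algorithms for this problem tolerate only noise rates $R^{-1+o(1)}$ (Long and Servedio 2011; Birnbaum and Shalev-Shwartz 2012).

## 6 Conclusion

One classifier per task is enough to accumulate knowledge from adversarial data, if each classifier is trained with the earlier ones as a prior. For tasks in a subspace of fixed dimension, the amortized cost is then of the order of the square root of the from-scratch bound. Entries trained in isolation cannot guarantee this on long tasks.

Two questions remain open. We do not know whether the start-up cost $k^2R^{4p}$ can be reduced substantially. For constant $k$, Theorem 5 is only a reduction, so a better efficient learner is not ruled out.

## Supplementary material

### A. Errors within a task

Define
$$C_j=\inf_w\big\{L_j(w)+\mathrm{KL}(\mathcal N(w,I)\,\|\,\pi_j)\big\}.$$

**Lemma 1.** *For any priors and any $W$, Algorithm 1 satisfies $E\le4H(W)+4\sum_j\big(C_j-L_j(w_j)\big)$.*

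*Proof.* Let $E_j$ count the errors in task $j$. Since $e^{-\ell(a)}+e^{-\ell(-a)}=1$, the posterior gives the two labels probabilities $P(x)$ and $1-P(x)$. At an error, the true label has probability at most $0.501$. The product of these probabilities over the errors telescopes to $\int e^{-L_j}\pi_j$.

By Jensen's inequality, for every $w$,
$$0.691E_j\le-\ln\int e^{-L_j}\pi_j\le\mathbb E L_j(w+G)+\mathrm{KL}(\mathcal N(w,I)\,\|\,\pi_j).$$
As $\ell''\le1/4$ and $\|x\|\le1$, we have $\mathbb EL_j(w+G)\le L_j(w)+E_j/8$. Hence $0.566E_j\le C_j$.

The function $\ell$ is decreasing and $1$-Lipschitz, and $\ell(1)<0.314$. So $\sum_jL_j(w_j)\le0.314E+H(W)$. Subtracting gives $0.252E\le H(W)+\sum_j(C_j-L_j(w_j))$. ∎

### B. Proof of Theorem 1

Put $g_j=B_j^{-1}h_j$ and $q_j=\langle g_j,h_j\rangle$. Since $B_j\succeq I$, we have $\|g_j\|^2\le q_j$ and
$$\mathrm{KL}(\mathcal N(h_j,I)\,\|\,\pi_j)=\tfrac12\big(q_j+\operatorname{tr}B_j^{-1}-d+\ln\det B_j\big)\le\tfrac12q_j+\tfrac12\ln\det B_j.$$
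Optimality of $h_j$ gives $\nabla L_j(h_j)=-g_j$. By convexity, $L_j(h_j)\le L_j(w_j)+\langle g_j,w_j\rangle-q_j$. Therefore
$$C_j-L_j(w_j)\le\langle g_j,w_j\rangle-\tfrac12q_j+\tfrac12\ln\det B_j.\tag{1}$$
We spend half of the negative term on each of the other two.

*The determinants.* We have $\det B_{j+1}=(1+q_j/(2T))\det B_j$, so $\ln\det B_j\le\sum_iq_i/(2T)$. Summing over the tasks,
$$\sum_j\tfrac12\ln\det B_j\le\tfrac14\sum_jq_j.\tag{2}$$

*The inner products.* Let $r_j=g_j/\sqrt{2T+q_j}$. The Sherman–Morrison formula gives $B_j^{-1}-B_{j+1}^{-1}=r_jr_j^\top$, and hence
$$\sum_jr_jr_j^\top\preceq I.\tag{3}$$
Let $U_j,V_j$ be the columns of $U,V$, and put $a_j=|\langle r_j,U_j\rangle|$. By (3), every matrix with columns $\pm r_j$ has operator norm at most $1$. Trace duality gives $\sum_ja_j\le\|U\|_*$.

Let $\rho=\max_j\|U_j\|$ and let $Q$ project onto the column space of $U$. Then $a_j\le\rho\|Qr_j\|\le\rho$, and $\sum_j\|Qr_j\|^2\le\operatorname{rank}U$ by (3). It follows that $\sum_ja_j^2\le\Lambda(U)$. Finally,
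$$\begin{aligned}\langle g_j,w_j\rangle&\le\sqrt{2T+q_j}\,a_j+\sqrt{q_j}\,\|V_j\|\\&\le\sqrt{2T}\,a_j+\sqrt{q_j}\,(a_j+\|V_j\|)\\&\le\sqrt{2T}\,a_j+(a_j+\|V_j\|)^2+\tfrac14q_j.\end{aligned}\tag{4}$$

Sum (1) and insert (2) and (4). The terms in $q_j$ cancel, and Minkowski's inequality gives
$$\sum_j\big(C_j-L_j(w_j)\big)\le\sqrt{2T}\,\|U\|_*+\big(\sqrt{\Lambda(U)}+\|V\|_F\big)^2.$$
Lemma 1 and $4\sqrt2<6$ finish the proof. ∎

### C. Proof of Theorem 2

We use the following inequality of Vitale (1996), based on work of McMullen. For every nonempty compact convex $K\subset\mathbb R^d$,
$$\mathbb E\exp\Big(\sup_{w\in K}\big\{\langle w,G\rangle-\tfrac12\|w\|^2\big\}\Big)\le\exp\Big(\mathbb E\sup_{w\in K}\langle w,G\rangle\Big).\tag{5}$$
Completing the square shows that the left side equals $(2\pi)^{-d/2}\int e^{-\operatorname{dist}(u,K)^2/2}\,du$.

*The prior.* The form $f(v)=\langle F_j,v^{\otimes2p}\rangle$ is even and nonnegative. Its second derivative in direction $u$ is $2p(2p-1)\langle F_j,A\otimes A\rangle\ge0$, where $A=v^{\otimes(p-1)}\otimes u$. So $f$ is convex, and $N_j$, the gauge of $\{f\le1\}$, is a seminorm. Thus $K_j$ is compact and convex, with support function $N_j$.

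Jensen's inequality gives $\mathbb EN_j(G)\le\omega$. By (5), the normalizing constant of $\pi_j$ is at most $(2\pi)^{d/2}e^\omega$. Also,
$$\mathbb E\operatorname{dist}(h_j+G,K_j)^2\le\mathbb E\|v_j+G\|^2=\|v_j\|^2+d.$$
The entropy of $\mathcal N(h_j,I)$ is $\frac d2\ln(2\pi e)$. Hence
$$\mathrm{KL}(\mathcal N(h_j,I)\,\|\,\pi_j)\le\tfrac12\|v_j\|^2+\omega.$$

*One task.* Optimality of $h_j$ gives $\nabla L_j(h_j)=-v_j$. The point $\Pi_{K_j}h_j$ maximizes $\langle v_j,\cdot\rangle$ over $K_j$, so $\langle v_j,h_j\rangle=N_j(v_j)+\|v_j\|^2$. By convexity of $L_j$,
$$C_j-L_j(w_j)\le\omega+\langle v_j,w_j\rangle-N_j(v_j)-\tfrac12\|v_j\|^2.\tag{6}$$

*All tasks.* Let $F^\star=\sum_ic_i^{\otimes2p}$. It satisfies the first constraint of $\mathcal F$. It satisfies the second because
$$\mathbb E\langle F^\star,G^{\otimes2p}\rangle\le k(2p-1)!!\,R^{2p}\le kp^pR^{2p}=\omega^{2p}.$$
Its Euclidean norm is at most $kR^{2p}$. Moreover,
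$$\langle v_j,w_j\rangle\le\max_i|\langle v_j,c_i\rangle|\le\psi_j(F^\star),\qquad N_j(v_j)\ge\psi_j(F_j)-\|v_j\|.\tag{7}$$

Each $\psi_j$ is concave on $\mathcal F$. If $v_j=0$, it is identically zero. Otherwise its gradient is $\psi_j^{1-2p}v_j^{\otimes2p}/(2p)$, which has norm at most $\|v_j\|/(2p)$ because $\psi_j\ge\|v_j\|$. The standard bound for projected gradient ascent (Zinkevich 2003), with step $\eta=2p^2$, gives
$$\sum_j\big(\psi_j(F^\star)-\psi_j(F_j)\big)\le\frac{\|F^\star\|^2}{2\eta}+\frac\eta2\sum_j\|\nabla\psi_j(F_j)\|^2\le\frac{k^2R^{4p}}4+\frac14\sum_j\|v_j\|^2.$$
Combining this with (6), (7) and $t-t^2/4\le1$, we obtain
$$\sum_j\big(C_j-L_j(w_j)\big)\le T(\omega+1)+\tfrac14k^2R^{4p}.$$
Lemma 1 finishes the proof. ∎

### D. Proof of Corollary 2

Theorem 1 also holds with fewer than $T$ tasks, by padding with empty tasks and zero columns.

(a) For $i=0,1,\dots$, restart with horizon $2^i$ on tasks $2^i,\dots,2^{i+1}-1$. Deleting columns increases neither $\|\cdot\|_*$ nor $\Lambda$. Sum Theorem 1 over the at most $\log_2(2T)$ periods, using $(u+v)^2\le2u^2+2v^2$ and $\sum_{2^i\le T}2^{i/2}\le3.5\sqrt T$.

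(b) End a *block* after every $m$ errors, and treat the blocks as tasks. Give a block the comparator $w_j$ if it lies within task $j$, and $0$ otherwise. The new comparator stays in the same class. At most $T-1$ blocks cross a boundary, so its loss is at most $H'=H(W)+m(T-1)$.

For $\mathcal S(k,R)$, take $m=\lceil14\sqrt kR\rceil$. Use horizon $m$ and restart after every $m$ blocks. There are at most $E/m^2+1$ runs, and $6m\sqrt kR+4kR^2\le m^2/2$. Corollary 1 gives $E\le4H'+E/2+m^2/2$, so $E\le8H'+m^2$.

For $\mathcal M(k,R)$, take $m=\lceil8(\omega+1)\rceil$ and never restart. There are at most $E/m+1$ blocks. Theorem 2 gives $E\le4H'+E/2+m/2+k^2R^{4p}$, so $E\le8H'+m+2k^2R^{4p}$. ∎

### E. Proof of Theorem 3

The construction is in the spirit of pointer chasing (Nisan and Wigderson 1993). Put $m=\lfloor R^2/360\rfloor$, $N=32Ts$ and $n=8TmN$.

*The tasks.* Take disjoint alphabets $\mathcal A_i,\mathcal B_i$ of size $n$, for $i\le m$. Draw secrets $a_i\in\mathcal A_i$ and $b_i\in\mathcal B_i$ uniformly and independently. Given the secrets, the tasks are independent.

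A task has $m$ independent stages. Stage $i$ lists $N$ pairs from $\mathcal A_i\times\mathcal B_i$, and one uniformly chosen position $t_i$ is *special*. The other positions hold independent uniform pairs labelled $+1$. The special pair has first symbol $a_i$ and a fair random label. Its second symbol is $b_i$ if the label is $+1$, and a fresh uniform symbol otherwise.

Say that a *collision* occurs if an ordinary pair has first symbol $a_i$, or a negative special pair has second symbol $b_i$. Over all tasks, this has probability at most $TmN/n=1/8$. Without collisions, each pair $(\alpha,\beta)$ of stage $i$ is labelled by the sign of
$$1-2\cdot\mathbf 1\{\alpha=a_i\}+2\cdot\mathbf 1\{\beta=b_i\}\in\{-1,1,3\}.\tag{8}$$

*The embedding.* Assign unit vectors $\phi_u$ to all symbols and to one extra symbol $0$, with pairwise inner products at most $1/(30m)$ in absolute value. Normalized random sign vectors achieve this in dimension $O(m^2\log(mn))$. Present $(\alpha,\beta)$ as $x=(\phi_0+\phi_\alpha+\phi_\beta)/3$, and let
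$$w^\circ=\phi_0-2\sum_i\phi_{a_i}+2\sum_i\phi_{b_i}.$$
The coefficients of $w^\circ$ have absolute sum at most $5m$. So $3\langle w^\circ,x\rangle$ is within $1/2$ of (8), and $\|w^\circ\|^2\le1+8m+25m/30\le10m$. Without collisions, $6w^\circ$ separates all tasks and has norm at most $R$.

*One entry says little about $b$.* Fix the learner's seed and consider one task, with entry $\sigma$. Let $Y$ consist of its first symbols and labels, and let $Z$ be its array of second symbols. The triple $(a,t,Y)$ is independent of $b$, and $(t,Y)$ determines $a$. Hence
$$I(b;\sigma\mid a)\le I(b;\sigma\mid t,Y).$$

Condition on $Y$, and let $J$ be the set of stages with no negative label. The positions $(t_i)_{i\in J}$ are still uniform. The entries of $Z$ are independent, uniform and independent of $t$, and $\sigma$ is a function of $Z$. For $i\in J$ we have $b_i=Z_{i,t_i}$. The other $b_i$ are independent of $(t,Z)$.

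Order the entries of $Z$. By their independence, every fixed set $S$ of entries satisfies
$$I(Z_S;\sigma)\le\sum_{e\in S}I(Z_e;\sigma\mid Z_{<e}).$$
Each entry lies in $S=\{(i,t_i):i\in J\}$ with probability at most $1/N$. Averaging over $t$ and using the chain rule bounds the left side by $I(Z;\sigma)/N\le s/N$ nats. Thus $I(b;\sigma\mid a)\le s/N$.

*Errors in task $j$.* The earlier entries are independent given $(a,b)$, and $a$ is independent of $b$. Therefore
$$I(b;a,\sigma_{<j})\le Ts/N=1/32.$$
By Pinsker's inequality, the law of $(a,b,\sigma_{<j})$ is within total variation $1/8$ of the law in which $b$ is independent of $(a,\sigma_{<j})$.

Generate task $j$ under that second law. The second symbol of each special pair is then uniform and independent of everything seen earlier, whatever its label. So the learner errs on that pair with probability $1/2$.

Under the true law, the probability that it errs there and no collision occurs is at least $\frac12-\frac18-\frac18=\frac14$. Sum over the $Tm$ special pairs and average over the seed. Some collision-free sequence then forces at least $Tm/4$ expected errors. ∎

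### F. Proof of Theorem 4

For an integer $m\le R^2$, let each task present $e_1,\dots,e_m$ with independent fair labels. Every learner makes $Tm/2$ expected errors. The matrix $W$ of labels, padded with zero rows, separates the sequence. Its columns have norm $\sqrt m\le R$, and $\|W\|_*\le\sqrt m\|W\|_F=m\sqrt T$. Taking $m=\lfloor\tau/\sqrt T\rfloor$ proves (a).

For (b), let $g=\lfloor R/\sqrt b\rfloor$ and $m=gb$, so that $R\sqrt b/2\le m\le R^2$. Split the $m$ rows into $g$ groups of size $b$. Let $W^{(i)}$ equal $gW$ on group $i$ and zero elsewhere. Then $W$ is the average of the $W^{(i)}$. Their columns have norm $g\sqrt b\le R$ and, up to sign, belong to a fixed list of $g2^{b-1}\le k$ vectors. This proves (b).

Each $W^{(i)}$ has rank at most $b$, so the same construction with $b=k$ proves (c). ∎

### G. Proof of Theorem 5

Let $\mathcal D$ be the law of $yx$, and put $\kappa=(\theta'-\theta)/2$. Fix an integer $k>c(a+1)/\kappa$. Set $N=\lceil R^{\theta+\kappa}\rceil$ and $T=\lceil(k^{3/2}dR)^c\rceil$.

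Generate $T$ tasks of $N$ examples in dimension $kd$. For each example, draw independent $z_1,\dots,z_k\sim\mathcal D$ and a fair label $y$, and present $y(z_1,\dots,z_k)/\sqrt k$. Run the learner with norm parameter $\sqrt kR$. If it exceeds its time bound, stop it and predict arbitrarily.

The classifier with $\sqrt kw$ in block $i$ and zero elsewhere fails to separate a given task with probability at most $NR^{-\theta'}\le2R^{-\kappa}$. These failures are independent across $i$. So the $k$ classifiers separate the whole sequence, except with probability at most $T(2R^{-\kappa})^k=o(1)$.

The learner's expected error rate is therefore $O_k(R^\theta/N)+o(1)$, which is at most $1/4$ for large $R$. Its state before a uniformly chosen round defines a randomized $\pm1$-valued rule $f$ such that, for fresh $z_1,\dots,z_k$,
$$\mathbb E\big[f(z_1,\dots,z_k)-f(-z_1,\dots,-z_k)\big]\ge1.$$

Choose $i$ uniformly and define
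$$\varphi(x)=f(z_1,\dots,z_{i-1},x,-z_{i+1},\dots,-z_k).$$
Telescoping over $i$ gives $\mathbb E[\varphi(z)-\varphi(-z)]\ge1/k$ for $z\sim\mathcal D$. On a fresh instance $x$, predict $\xi\varphi(\xi x)$ with a fair sign $\xi$. Then
$$\mathbb E[y\,\xi\varphi(\xi x)]=\tfrac12\mathbb E[\varphi(z)-\varphi(-z)]\ge\frac1{2k},$$
so the prediction is correct with probability at least $\frac12+\frac1{4k}$. ∎
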